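\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Minimax estimation for discrete-time differential-algebraic
equations by orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Zhuk's theorem on the recursive minimax
estimator for linear discrete-time non-causal differential-algebraic equations
(DAEs). One orthogonal projector eliminates all past states, and the three
recursions of the estimator are read off from its Gram--Schmidt update. The
proof needs neither dynamic programming nor convex analysis. It makes no rank
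assumption and allows semidefinite weights. An example illustrates the singular
case, and the descriptor Kalman filter is recovered in the full-rank case.
\end{abstract}

\section{Introduction}

The input and initial data of a DAE (or descriptor system) need not determine
its state. Hence the states that agree with a measured output may form an
unbounded set, even when all disturbances are bounded. An estimator for such a
model has to find the directions in which a finite error is possible, and to
be optimal in those directions.

$H_2$-estimators for general time-varying DAEs were obtained by Nikoukhah,
Campbell and Delebecque~\cite{NCD}. Ishihara, Terra and Campos~\cite{ITC}
derived an explicit recursion from a deterministic fitting problem, under a
rank condition.

In set-membership estimation, Bertsekas and Rhodes~\cite{BR} described the
consistent states of an ordinary linear system with an energy bound by a
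recursively computed ellipsoid. Zhuk~\cite[Theorem~1]{Z} extended this to DAEs
with arbitrary rectangular matrices; see also~\cite{Z07,Z08}. The proof
in~\cite{Z} has three parts. A minimax problem for whole trajectories is solved
in a Hilbert space by means of support functions. A Bellman function is then
computed. Since its quadratic part may be singular, each step uses convexity
and an existence theorem for minimizers to solve the normal equations, and an
optimal trajectory is rebuilt backwards. Finally the set of trajectories is
projected onto the last state, and the support function of a degenerate
ellipsoid is quoted. The earlier proof in~\cite{Z07} also rests on dynamic
programming and support functions.

The contribution of this paper is a proof that replaces these tools by two uses
of the formula for an orthogonal projector. The first use solves the static
problem $\|Ax-c\|\le1$ (Proposition~\ref{p:static}), to which the DAE reduces
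when the past states are projected out. The second gives all the recursions
(Lemma~\ref{l:gs}). The formula holds for matrices of every rank. Thus no
solvability or positivity condition has to be checked along the recursion, and
no optimal trajectory has to be constructed.

The ingredients are classical. Stacking a filtering problem into one regression
is due to Duncan and Horn~\cite{DH}. Paige and Saunders~\cite{PS} solve that
regression by a QR factorization, and Toledo~\cite{T} adapts their algorithm to
rectangular and unobservable models. Projecting out unwanted regressors is the
device of Frisch and Waugh~\cite{FW}. The closest calculation to
Lemma~\ref{l:gs} is the derivation of the Kalman filter by block tridiagonal
elimination~\cite{ABBP,CPW}, where the pivots are invertible. Here the
elimination is performed on projectors, which covers singular pivots and gives
the whole set of consistent states. The Pythagoras and midpoint steps in
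Proposition~\ref{p:static} are standard and also occur in~\cite{Z}.

Section~\ref{s:static} treats the static problem. Section~\ref{s:dae} proves
the theorem, then gives an example and the link with the Kalman filter.

\medskip\noindent\textbf{Notation.}
\emph{Vectors and matrices:} $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are
Euclidean; $E$ is the identity; $A'$, $A^+$, $\ran A$, $\ker A$ are the
transpose, Moore--Penrose pseudoinverse, range and kernel of $A$.

\noindent\emph{Projectors:} for symmetric $P$, the matrix $P^+$ is obtained by
inverting the non-zero eigenvalues, so $P^+P=PP^+$ is the orthogonal projector
onto $(\ker P)^\perp$. Since $\ker A'A=\ker A$, the matrix $A(A'A)^+A'$ fixes
the columns of $A$. It also annihilates every vector orthogonal to them. Hence,
for every $A$,
\begin{equation}\label{eq:proj}
  A(A'A)^+A'\ \text{ is the orthogonal projector onto }\ran A .
\end{equation}

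\section{Linear minimax estimation in a Euclidean space}\label{s:static}

Suppose that all we know about a vector is that it lies in a non-empty set
$X\subset\mathbb R^n$. The following terms are taken from~\cite{Z}.

\begin{defn}\label{d:static}
For $\ell,z\in\mathbb R^n$ put
\[
  \rho(\ell,z):=\sup_{x\in X}|\langle\ell,x-z\rangle|,\qquad
  \hat\rho(\ell):=\inf_{z\in X}\rho(\ell,z).
\]
We call $\hat\rho(\ell)$ the \emph{$\ell$-error}, any $z$ with
$\rho(\ell,z)=\hat\rho(\ell)$ an \emph{$\ell$-estimation}, and
$\mathcal L:=\{\ell:\hat\rho(\ell)<\infty\}$ the \emph{minimax observable
subspace}.
\end{defn}

\begin{prop}\label{p:static}
Let $X=\{x:\|Ax-c\|\le1\}$ be non-empty, and put
\[
  P=A'A,\qquad \hat x=P^+A'c,\qquad
  \beta=1-c'c+\langle P\hat x,\hat x\rangle .
\]
Then $\beta\ge0$ and $X=\{x:\langle P(x-\hat x),x-\hat x\rangle\le\beta\}$. The
vector $\hat x$ is an $\ell$-estimation for every $\ell$. Moreover
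$\mathcal L=\{\ell:P^+P\ell=\ell\}$, and
$\hat\rho(\ell)=\beta^{1/2}\langle P^+\ell,\ell\rangle^{1/2}$ for
$\ell\in\mathcal L$.
\end{prop}

\begin{proof}
By~\eqref{eq:proj}, $A\hat x$ is the orthogonal projection of $c$ onto
$\ran A$. By Pythagoras' theorem,
\[
  \|Ax-c\|^2=\|A(x-\hat x)\|^2+\|c\|^2-\|A\hat x\|^2
            =\|A(x-\hat x)\|^2+1-\beta .
\]
This gives the formula for $X$. As $X\ne\varnothing$, we get $\beta\ge0$ and
$\hat x\in X$.

If $P^+P\ell=\ell$, then $\ell=A'w$ with $w=AP^+\ell\in\ran A$. As $x$ runs
through $X$, the vector $A(x-\hat x)$ fills the ball of radius $\beta^{1/2}$
about $0$ in $\ran A$. So
$\langle\ell,x-\hat x\rangle=\langle w,A(x-\hat x)\rangle$ fills $[-d,d]$,
where $d=\beta^{1/2}\|w\|=\beta^{1/2}\langle P^+\ell,\ell\rangle^{1/2}$. Thus
$\rho(\ell,z)=d+|\langle\ell,z-\hat x\rangle|$, which takes its least value $d$
at $z=\hat x$.

If $P^+P\ell\ne\ell$, then $\ell$ is not orthogonal to $\ker A$. Since
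$X\supset\hat x+\ker A$, we have $\rho(\ell,z)=\infty$ for every $z$.
\end{proof}

\section{Recursive $\ell$-estimation for non-causal DAEs}\label{s:dae}

The state $x_k\in\mathbb R^n$ and the output $y_k\in\mathbb R^p$ satisfy
\begin{equation}\label{eq:model}
  F_0x_0=f_0,\qquad F_{k+1}x_{k+1}-C_kx_k=f_{k+1},\qquad y_k=H_kx_k+g_k
  \qquad(k\ge0),
\end{equation}
with arbitrary $F_k,C_k\in\mathbb R^{m\times n}$ and
$H_k\in\mathbb R^{p\times n}$. Fix an instant $\tau\ge0$. The unknown inputs
$f_k$ and noises $g_k$ obey
\begin{equation}\label{eq:bound}
  \sum_{k=0}^{\tau}\bigl(\langle S_kf_k,f_k\rangle
     +\langle R_kg_k,g_k\rangle\bigr)\le1,
\end{equation}
where $S_k$ and $R_k$ are symmetric positive semidefinite. We are given outputs
$y_0,\dots,y_\tau$ of such a system. Every sequence $x_0,\dots,x_\tau$ then
determines $f_k$ and $g_k$ through~\eqref{eq:model}. Let $X(\tau)$ be the set
of last terms $x_\tau$ of the sequences for which~\eqref{eq:bound} holds. It
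contains the true state, so it is non-empty.

\begin{defn}\label{d:dae}
The $\ell$-estimations of the state at the instant $\tau$, the $\ell$-error
$\hat\rho(\ell,\tau)$ and the subspace $\mathcal L(\tau)$ are those of
Definition~\ref{d:static} for $X=X(\tau)$. The \emph{index of non-causality} is
$I_\tau:=n-\dim\mathcal L(\tau)$.
\end{defn}

The next statement is Theorem~1 of~\cite{Z}, where the weights are assumed
positive definite. We have corrected a shifted index of $S$ in the printed
recursions, and the description of $X(\tau)$ when $\hat\beta_\tau=0$.
Section~3.1 shows that both corrections are necessary.

\begin{thm}[Zhuk]\label{t:main}
Let $P_0=F_0'S_0F_0+H_0'R_0H_0$, $r_0=H_0'R_0y_0$,
$\alpha_0=\langle R_0y_0,y_0\rangle$, and for $k\ge1$
\begin{align*}
  B_{k-1}&=P_{k-1}+C_{k-1}'S_kC_{k-1},\\
  P_k&=H_k'R_kH_k+F_k'\bigl[S_k-S_kC_{k-1}B_{k-1}^+C_{k-1}'S_k\bigr]F_k,\\
  r_k&=H_k'R_ky_k+F_k'S_kC_{k-1}B_{k-1}^+r_{k-1},\\
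  \alpha_k&=\alpha_{k-1}+\langle R_ky_k,y_k\rangle
            -\langle B_{k-1}^+r_{k-1},r_{k-1}\rangle .
\end{align*}
Put $\hat x_\tau=P_\tau^+r_\tau$ and
$\hat\beta_\tau=1-\alpha_\tau+\langle P_\tau\hat x_\tau,\hat x_\tau\rangle$.
Then $\hat\beta_\tau\ge0$, the vector $\hat x_\tau$ is an $\ell$-estimation for
every $\ell$, and
\begin{gather*}
  \mathcal L(\tau)=\{\ell:P_\tau^+P_\tau\ell=\ell\},\qquad
  \hat\rho(\ell,\tau)=\hat\beta_\tau^{1/2}
     \langle P_\tau^+\ell,\ell\rangle^{1/2}
     \quad\text{for }\ell\in\mathcal L(\tau),\\
  X(\tau)=\{x:\langle P_\tau(x-\hat x_\tau),x-\hat x_\tau\rangle
     \le\hat\beta_\tau\}.
\end{gather*}
In particular, if $\hat\beta_\tau>0$, then
\begin{equation}\label{eq:dilate}
  X(\tau)=\hat x_\tau+\hat\beta_\tau^{1/2}\{x:\langle P_\tau x,x\rangle\le1\}.
\end{equation}
\end{thm}

\begin{proof}
Multiply $F_k,C_{k-1}$ on the left by $S_k^{1/2}$ and $H_k,y_k$ by $R_k^{1/2}$,
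and replace all weights by $E$. This changes neither $X(\tau)$ nor the
recursions, so we assume $S_k=E$ and $R_k=E$. The matrix $C_\tau$ does not
enter the conclusions, so we set $C_\tau=0$. Then $B_\tau=P_\tau$.

Define block columns $M_0,\dots,M_\tau$ and a vector $b$ by
\[
  (M_0\ \ M_1\ \cdots\ M_\tau)=
  \begin{pmatrix}
    F_0 &      &            &      \\
    H_0 &      &            &      \\
    -C_0& F_1  &            &      \\
        & H_1  &            &      \\
        &\ddots& \ddots     &      \\
        &      & -C_{\tau-1}&F_\tau\\
        &      &            &H_\tau
  \end{pmatrix},\qquad
  b=\begin{pmatrix}0\\y_0\\0\\y_1\\\vdots\\0\\y_\tau\end{pmatrix}.
\]
Then~\eqref{eq:bound} reads $\|M_0x_0+\dots+M_\tau x_\tau-b\|\le1$. Let
$V_k=\ran M_0+\dots+\ran M_{k-1}$, with $V_0=\{0\}$, and let $Q_k$ be the
orthogonal projector onto $V_k^\perp$.

By definition, $x\in X(\tau)$ iff the affine subspace $M_\tau x-b+V_\tau$ meets
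the closed unit ball. The shortest vector in this subspace is
$Q_\tau(M_\tau x-b)$. Therefore
\[
  X(\tau)=\{x:\|Ax-c\|\le1\},\qquad A=Q_\tau M_\tau,\quad c=Q_\tau b .
\]

\begin{lem}\label{l:gs}
$M_k'Q_kM_k=B_k$ and $M_k'Q_kb=r_k$ for $0\le k\le\tau$, and
$b'Q_\tau b=\alpha_\tau$.
\end{lem}

Since $Q_\tau'Q_\tau=Q_\tau$, the lemma gives $A'A=P_\tau$, $A'c=r_\tau$ and
$c'c=\alpha_\tau$. The theorem is now Proposition~\ref{p:static}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gs}]
The first two identities hold for $k=0$, because $Q_0=E$. Assume them for some
$k<\tau$. The space $V_{k+1}$ is the orthogonal sum of $V_k$ and
$\ran(Q_kM_k)$. So~\eqref{eq:proj}, applied to $Q_kM_k$, gives the
Gram--Schmidt step
\begin{equation}\label{eq:gs}
  Q_{k+1}=Q_k-Q_kM_kB_k^+M_k'Q_k .
\end{equation}
The column $M_{k+1}$ shares no non-zero row with $M_0,\dots,M_{k-1}$, so
$M_{k+1}'Q_k=M_{k+1}'$. Also $M_{k+1}'M_k=-F_{k+1}'C_k$.
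Multiplying~\eqref{eq:gs} by $M_{k+1}'$ or $b'$ on the left, and by $M_{k+1}$
or $b$ on the right, we obtain
\begin{align*}
  M_{k+1}'Q_{k+1}M_{k+1}
    &=F_{k+1}'F_{k+1}+H_{k+1}'H_{k+1}+C_{k+1}'C_{k+1}
      -F_{k+1}'C_kB_k^+C_k'F_{k+1}=B_{k+1},\\
  M_{k+1}'Q_{k+1}b&=H_{k+1}'y_{k+1}+F_{k+1}'C_kB_k^+r_k=r_{k+1},\\
  b'Q_{k+1}b&=b'Q_kb-\langle B_k^+r_k,r_k\rangle .
\end{align*}
The first two lines complete the induction. Summing the third gives
\[
  b'Q_\tau b=\sum_{k\le\tau}\|y_k\|^2-\sum_{k<\tau}\langle B_k^+r_k,r_k\rangle
  =\alpha_\tau .\qedhere
\]
\end{proof}

\medskip\noindent\textbf{3.1. Example.}
Take $n=2$, $m=p=1$, $\tau=1$ and
\[
  F_0=F_1=C_0=(1\ \ 0),\qquad H_0=H_1=0,\qquad
  S_0=R_0=R_1=1,\qquad S_1=\tfrac13,
\]
with outputs $y_0=0$ and $y_1=t\in[0,1]$. Write $x_1=(u,v)$. Then $v$ is free,
and $u=f_0+f_1$ with $f_0^2+\frac13f_1^2\le1-t^2$. By the Cauchy--Schwarz
inequality and its equality case,
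\[
  X(1)=\{(u,v):u^2\le4(1-t^2)\}.
\]
Theorem~\ref{t:main} gives the same strip, since $B_0=\diag(\frac43,0)$,
$P_1=\diag(\frac14,0)$, $\hat x_1=0$ and $\hat\beta_1=1-t^2$.

This example explains the two corrections. First, \cite{Z} prints $S_{k-1}$
where our formulas for $B_{k-1}$, $P_k$ and $r_k$ have $S_k$. Here that would
give $P_1=\diag(\frac12,0)$, and hence the wrong strip for $t<1$. The printed
index fits the numbering of~\cite{Z07,Z08}, where the input leading to $x_k$ is
called $f_{k-1}$. The printed recursions are those of Theorem~\ref{t:main} for
the weights $S_0,S_0,S_1,S_2,\dots$, so that reading is covered too.

Second, \cite{Z} states~\eqref{eq:dilate} without the condition
$\hat\beta_\tau>0$. For $t=1$ its right side is a point, while $X(1)$ is a
line. The description of $X(\tau)$ by an inequality, which is the one used
in~\cite[Theorem~6]{Z08}, holds in all cases.

\medskip\noindent\textbf{3.2. Minimax estimator and the Kalman filter.}
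Under a rank condition the estimator becomes the descriptor Kalman filter
of~\cite{ITC}, as shown in~\cite[Corollary~1]{Z}. For completeness we include
the usual matrix-inversion argument.

\begin{cor}
Let $S_k,R_k$ be positive definite and
$\rank\bigl[\begin{smallmatrix}F_k\\H_k\end{smallmatrix}\bigr]=n$ for all $k$.
Then every $P_k$ is positive definite and $I_k=0$. For $k\ge1$, with
$W_k=(S_k^{-1}+C_{k-1}P_{k-1}^{-1}C_{k-1}')^{-1}$,
\[
  P_k=F_k'W_kF_k+H_k'R_kH_k,\qquad
  \hat x_k=P_k^{-1}\bigl(F_k'W_kC_{k-1}\hat x_{k-1}+H_k'R_ky_k\bigr).
\]
\end{cor}

\begin{proof}
The rank condition makes $P_0$ positive definite. Suppose that $P=P_{k-1}$ is
positive definite, and write $B=B_{k-1}$, $C=C_{k-1}$, $S=S_k$, $W=W_k$. From
$W^{-1}SC=CP^{-1}B$ we get $SCB^{-1}=WCP^{-1}$. Hence
\[
  SCB^{-1}r_{k-1}=WC\hat x_{k-1},\qquad
  S-SCB^{-1}C'S=S-W(W^{-1}-S^{-1})S=W .
\]
The second identity gives the formula for $P_k$, which is positive definite by
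the rank condition. The first then gives the formula for $\hat x_k$. Finally,
$\mathcal L(k)=\mathbb R^n$ by Theorem~\ref{t:main}.
\end{proof}

\section{Conclusion}

The consistent states of a discrete-time DAE form the preimage of a ball under
the affine map $x\mapsto Q_\tau(M_\tau x-b)$. The quantities $P_\tau$, $r_\tau$
and $\alpha_\tau$ of Zhuk's estimator are the inner products of the
coefficients of this map, and their recursions all come from the single
identity~\eqref{eq:gs}. The estimation, its error and the minimax observable
subspace then follow from Pythagoras' theorem, in the same way for causal and
non-causal models.

\end{document}
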